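\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\blacksquare$\bigskip}

\newcommand{\items}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hMES}{\widehat{MES}}

\title{Optimal Ex-Ante Share Domination for\\ Complement-Free Valuations and Arbitrary Entitlements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with arbitrary entitlements to indivisible goods may disagree on which feasible share defines fairness. Babaioff and Feige determined, for additive valuations, what fraction of her favorite feasible share can be promised to every agent. We solve the ex-ante version of this problem for submodular, XOS and subadditive valuations.

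We construct one lottery that gives, in expectation, every subadditive agent at least $\frac12$ of every feasible share, and every XOS agent at least $\frac1\gamma\simeq 0.591$ of every feasible share. Both ratios are optimal, and the second is also the optimal ratio for additive valuations. For general monotone valuations and $n$ agents, the optimal ratio is $\frac1n$. The impossibility results hold even if agents may only choose shares that are name-independent and self-maximizing. The optimal ex-post ratios for submodular, XOS and subadditive valuations remain open.
\end{abstract}

\section{Introduction}

A share tells an agent how much value she may demand, given her valuation and her entitlement. Many shares have been proposed, and an agent will naturally favor the one that treats her best. Babaioff and Feige~\cite{BF24} showed that for additive valuations this disagreement can be settled at a small and exactly known cost. However, goods such as courses, apartments and pieces of equipment are often substitutes, and then valuations are not additive. We ask what the disagreement costs for such valuations, when the allocation may be chosen by a lottery.

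\subsection{Background}

A set $\items$ of $m$ goods is allocated to $n$ agents. Agent $i$ has a monotone valuation $v_i$ and an entitlement $b_i>0$, with $\sum_i b_i=1$. A share $s$ is \emph{feasible ex-post} if in every instance some allocation gives each agent $i$ value at least $s(v_i,b_i)$. It is \emph{feasible ex-ante} if some lottery does so in expectation. The \emph{domination} problem asks for the largest $\rho$ such that all agents can simultaneously get a $\rho$ fraction of every feasible share.

The problem is reduced in~\cite{BF24} to approximating one benchmark. Round $b_i$ up to $\hat b_i=1/k_i$, where $k_i=\lfloor 1/b_i\rfloor$. Then the ex-ante benchmark is
\[
\hMES(v_i,b_i)=\max_{(B_1,\ldots,B_{k_i})}\ \frac1{k_i}\sum_{j=1}^{k_i}v_i(B_j),
\]
where the maximum is over partitions of $\items$ into $k_i$ possibly empty bundles. The rounded entitlements can add up to almost
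\[
\gamma=1+\tfrac12+\tfrac16+\tfrac1{42}+\tfrac1{1806}+\cdots\simeq1.69103
\]
(a denominator $a$ is followed by $a(a+1)$). For additive valuations the optimal ex-ante ratio is $1/\gamma$~\cite{BF24}.

Without additivity there is a second source of loss, since the partitions of different agents may be incompatible. Even for equal entitlements, where nothing is rounded, the optimal ex-ante ratios are $1-\frac1e$ for XOS valuations and $\frac12$ for subadditive valuations~\cite{Fei09,FG25,Fei26}. Paying for both losses gives ratios of $(1-\frac1e)/\gamma\simeq0.374$ and $\frac1{2\gamma}\simeq0.296$.

\subsection{Our Results}

Our main result is that only the larger of the two losses has to be paid. Moreover, the same lottery is optimal for both classes.

\begin{theorem}\label{thm:main}
For every instance with monotone valuations and arbitrary entitlements there is a lottery over allocations $(A_1,\ldots,A_n)$ such that for every agent $i$:
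\begin{enumerate}
\item If $v_i$ is subadditive, then $\E[v_i(A_i)]\ge\frac12\hMES(v_i,b_i)$.
\item If $v_i$ is XOS, then $\E[v_i(A_i)]\ge\frac1\gamma\hMES(v_i,b_i)$.
\end{enumerate}
Hence, in expectation, a subadditive agent gets at least $\frac12$, and an XOS agent gets at least $\frac1\gamma$, of every share that is feasible (ex-ante or ex-post) for a class containing her valuation.
\end{theorem}

The mechanism asks each agent only for a partition of the items. It does not need to know the class of her valuation, and her guarantee holds whatever the other agents report.

We next show that these ratios cannot be improved, even if agents must choose \emph{nice} shares, meaning shares that are name-independent and self-maximizing (see Section~\ref{sec:model}). This does not follow from the known bounds on approximating $\hMES$. As observed in~\cite{BF24}, without additivity all feasible name-independent shares may lie strictly below that benchmark.

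\begin{theorem}\label{thm:neg}
For every $n\ge2$ there are a set of items and nice shares $s_1,\ldots,s_n$, each feasible ex-post for all monotone valuations and arbitrary entitlements, for which the following hold with $n$ equally entitled agents.
\begin{enumerate}
\item There are subadditive valuations for which every lottery gives some agent $i$ expected value at most $(\frac12+\frac1{2n})\,s_i(v_i,\frac1n)$.
\item There are monotone valuations for which every allocation gives positive value to at most one agent, and every lottery gives some agent $i$ expected value at most $\frac1n\,s_i(v_i,\frac1n)$.
\end{enumerate}
In both cases all the values $s_i(v_i,\frac1n)$ are positive.
\end{theorem}

The additive upper bound of $1/\gamma$ applies to every larger class (Proposition~\ref{prop:add}). Giving all items to a uniformly random agent always achieves a ratio of $1/n$. We thus obtain the following optimal ratios, which are the same for all feasible shares and for nice feasible shares.

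\begin{center}
\begin{tabular}{l|c}
Valuations & Optimal ex-ante domination ratio\\ \hline
additive (from \cite{BF24}) & $1/\gamma$\\
submodular & $1/\gamma$\\
XOS & $1/\gamma$\\
subadditive & $1/2$\\
monotone, with $n$ agents & $1/n$
\end{tabular}
\end{center}

We do not prove an ex-post analogue of Theorem~\ref{thm:main}. A single allocation giving every subadditive agent half of every feasible ex-post share would give half the maximin share under equal entitlements, and the existence of such allocations is open~\cite{FF26}. In our mechanism each subadditive agent can secure that value with probability at least $\frac12$ (Proposition~\ref{prop:sub}), but we do not know whether all agents can secure it together.

\subsection{Overview of Our Techniques}

We start from the guiding graph method of Feige~\cite{Fei09}. Each vertex of a graph stands for an allocation and has one incident edge for each agent. Each edge carries a random bundle of its agent. If the agent gets every item of this bundle at one endpoint at least, then subadditivity gives her half its value on average. This can be arranged when, for every item, the edges carrying the item form finite trees.

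The usual sufficient condition is that the probabilities $x_i$ with which the agents request an item sum to at most one. Rounded entitlements violate it. However, a path never uses two edges of the same agent in a row, and so the trees are finite under the weaker condition $\sum_i\frac{x_i}{1+x_i}<1$. For $x_i=1/k_i$ this reads $\sum_i\frac1{k_i+1}<1$, which rounded entitlements always satisfy.

For XOS agents we use the fact that a finite tree has one more vertex than edges. Thus one edge of each tree can get the item at both of its endpoints. We show that this surplus can be divided so that every agent wins every item she requests with probability at least $1/\gamma$. By Hall's condition, this reduces to one inequality for each set of agents. There is no surplus to spare, because in the extremal instances of~\cite{BF24} the required probabilities add up to almost one.

For Theorem~\ref{thm:neg} we construct $n$ families of bundles. Any $n$ renamed copies of one family can be served together, but no two different families can.

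\subsection{Related Work}

Domination and self-maximizing shares were introduced for equal entitlements in~\cite{BF22}. The benchmark $\hMES$ and the constant $\gamma$ are from~\cite{BF24}, where it is also shown that the optimal ex-post ratio for additive goods is $\frac12$. For equal entitlements, the known ex-ante ratios are collected in~\cite{Fei26}. In that setting the optimal ratio for submodular valuations is not known.

Our proof of the first part of Theorem~\ref{thm:main} is the argument of~\cite{Fei09} with a sharper finiteness condition. A related technique lets an agent bid against an independent sample of her competitors' bids~\cite{FFGL13}. Feige and Fine~\cite{FF26} use both techniques with unrounded entitlements, and their bidding argument can also be adapted to rounded ones. If all agents are XOS, the ratio $1/\gamma$ also follows from our Claim~\ref{cl:base} and the fair contention resolution of Feige and Vondr\'ak~\cite{FV10}. That scheme is not designed for subadditive agents, and most of our analysis goes into obtaining both guarantees from one lottery. Valuations with values in $\{0,1,2\}$, as in Theorem~\ref{thm:neg}, are a standard source of subadditive counterexamples~\cite{Fei09,GHS22}.

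Ex-post guarantees for non-additive valuations have mostly been studied for particular shares, such as the maximin share (MMS)~\cite{Bud11}. For subadditive valuations and equal entitlements, constant fractions of the MMS were obtained in~\cite{FF26,NPS26}. The best fraction is known to lie between $\frac18$~\cite{FF26} and $\frac12$~\cite{GHS22}. For XOS valuations and arbitrary entitlements, a quarter of the AnyPrice share is feasible~\cite{FR26}.

\section{Model and Preliminaries}\label{sec:model}

All valuations are monotone and satisfy $v(\emptyset)=0$. A valuation is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is \emph{XOS} if it is a maximum of finitely many nonnegative additive valuations. Additive valuations are submodular, submodular valuations are XOS, and XOS valuations are subadditive. By monotonicity it suffices to construct disjoint bundles, and hand out the remaining items arbitrarily.

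\subsection{Share-Based Fairness}

A share is a function $s(v,b)$ that is non-decreasing in $b$. It is feasible for a class of valuations if the feasibility condition holds in all instances whose valuations are in the class. Ex-post feasibility implies ex-ante feasibility.

A share is \emph{name-independent} if permuting the items does not change its value. A bundle is \emph{acceptable} for $(v,b)$ if its value under $v$ is at least $s(v,b)$. A share is \emph{self-maximizing}~\cite{BF22} if for all $v,v',b$, the minimum of $v$ over the bundles acceptable for $(v',b)$ is at most its minimum over the bundles acceptable for $(v,b)$. For ex-ante shares, bundles are replaced by lotteries and values by expected values. A share with both properties is \emph{nice}.

We use two results of~\cite{BF24}. Let $\widehat{MMS}$ be defined like $\hMES$, with the minimum of the bundle values in place of their average.

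\begin{proposition}[\cite{BF24}]\label{prop:dom}
Let $v$ belong to a class $\mathcal C$. If $s$ is feasible ex-ante for $\mathcal C$, then $s(v,b)\le\hMES(v,b)$. If $s$ is feasible ex-post for $\mathcal C$, then $s(v,b)\le\widehat{MMS}(v,b)$.
\end{proposition}

\begin{lemma}[\cite{BF24}]\label{lem:syl}
The supremum of $\sum_i\hat b_i$, over all $n$ and all entitlement vectors, is $\gamma$.
\end{lemma}

By Proposition~\ref{prop:dom}, the last sentence of Theorem~\ref{thm:main} follows from its two numbered parts.

\subsection{Notation}

Fix the entitlements, and let $N=\{1,\ldots,n\}$. Put
\[
x_i=\frac1{k_i},\qquad \theta_i=\frac{x_i}{1+x_i}=\frac1{k_i+1}.
\]
For $I\subseteq N$ write $x_I=\sum_{i\in I}x_i$, $\theta_I=\sum_{i\in I}\theta_i$ and $q_I=\prod_{i\in I}(1-x_i)$. Since $k_i+1>1/b_i$, we have $\theta_i<b_i$. Together with Lemma~\ref{lem:syl}, this gives
\begin{equation}\label{eq:basic}
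\theta_N<1\qquad\text{and}\qquad x_N\le\gamma.
\end{equation}
These are the only properties of the entitlements that we use.

\section{The Tree Lottery and Main Positive Result}

\subsection{Formalizing the Lottery}

Each agent $i$ reports a partition of $\items$ into $k_i$ bundles. A uniformly random bundle of this partition contains any given item with probability exactly $x_i$.

Consider the tree in which every vertex has exactly one incident edge of each \emph{color} $i\in N$. Formally, its vertices are the elements of the group generated by $\sigma_1,\ldots,\sigma_n$ subject only to $\sigma_i^2=1$, and the edge $\{u,u\sigma_i\}$ has color $i$. Let $o$ be the identity. Left multiplication by a group element is a color-preserving automorphism, which we call a \emph{translation}.

Label every edge of color $i$, independently, by a uniformly random bundle of the partition of agent $i$. Now fix an item $e$. An edge is \emph{active} if its label contains $e$. For $J\subseteq N$, a \emph{$J$-cluster} is a connected component of the graph consisting of all vertices and of the active edges with colors in $J$. A \emph{cluster} is an $N$-cluster. Let $S_J$ be the number of vertices in the $J$-cluster of $o$. Its distribution does not depend on $e$ or on the reports.

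\begin{lemma}\label{lem:finite}
For every $J\subseteq N$ we have $\E[S_J]\le 1/(1-\theta_J)$. In particular, with probability one all clusters of all items are finite.
\end{lemma}

\begin{proof}
For $j\in J$, let $\mu_j(d)$ be the expected number of vertices of the $J$-cluster of $o$ whose path from $o$ has length between $1$ and $d$ and starts with color $j$. Then $\mu_j(0)=0$, and by independence
\[
\mu_j(d+1)=x_j\Big(1+\sum_{l\in J\setminus\{j\}}\mu_l(d)\Big).
\]
By induction $\mu_j(d)\le\theta_j/(1-\theta_J)$, since
\[
x_j\Big(1+\frac{\theta_J-\theta_j}{1-\theta_J}\Big)=\frac{x_j(1-\theta_j)}{1-\theta_J}=\frac{\theta_j}{1-\theta_J}.
\]
Summing over $j$, adding one for $o$, and letting $d\to\infty$ gives the bound. The last statement follows from~\eqref{eq:basic}, translation invariance, and the countability of the vertex set.
\end{proof}

The lottery has one parameter $\lambda$, which specifies a distribution $\lambda_K$ on $K$ for every nonempty $K\subseteq N$. We choose it in Section~\ref{sec:xos}. Independently for every item $e$ and every cluster $C$ of $e$ that contains an edge, do the following.
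\begin{enumerate}
\item Let $K(C)$ be the set of colors of the edges of $C$. Draw a color from $\lambda_{K(C)}$, and choose a uniformly random edge of $C$ of that color as the \emph{root edge}.
\item Both endpoints of the root edge \emph{point} to it. Every other vertex of $C$ points to the first edge on its path to the root edge.
\end{enumerate}
The root edge is pointed to by both its endpoints, and every other edge of $C$ by exactly one endpoint. For a cluster with no edges we set $K(C)=\emptyset$.

Let $A_i(u)$ be the set of items for which $u$ points to its edge of color $i$. The sets $A_1(u),\ldots,A_n(u)$ are disjoint. \emph{The lottery gives agent $i$ the bundle $A_i=A_i(o)$.} We write $B_i$ for the label of the edge $\{o,\sigma_i\}$, so that $A_i\subseteq B_i$. The joint distribution of the labels and root edges is invariant under translations.

\subsection{Subadditive Valuations}

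\begin{proposition}\label{prop:sub}
For every $\lambda$ and all reports, if $v_i$ is subadditive then
\[
\E[v_i(A_i)]\ge\tfrac12\E[v_i(B_i)]\qquad\text{and}\qquad
\Pr\big[v_i(A_i)\ge\tfrac12v_i(B_i)\big]\ge\tfrac12.
\]
\end{proposition}

\begin{proof}
For every $e\in B_i$ the edge $\{o,\sigma_i\}$ is active, so one of its endpoints points to it. Hence $A_i(o)\cup A_i(\sigma_i)=B_i$, and
\[
v_i(A_i(o))+v_i(A_i(\sigma_i))\ge v_i(B_i).
\]
Translation by $\sigma_i$ exchanges $o$ and $\sigma_i$ and fixes the edge between them. Therefore $(B_i,A_i(o))$ and $(B_i,A_i(\sigma_i))$ have the same distribution. Taking expectations proves the first claim. The second holds because one of the two terms on the left is always at least $\frac12v_i(B_i)$.
\end{proof}

If agent $i$ reports a partition attaining $\hMES(v_i,b_i)$, this proves the first part of Theorem~\ref{thm:main}. If she instead reports one attaining $\widehat{MMS}(v_i,b_i)$, then with probability at least $\frac12$ she gets half of every feasible ex-post share.

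\subsection{XOS Valuations}\label{sec:xos}

We now choose $\lambda$. We need a standard form of the mass-transport principle (see~\cite{LP16}).

\begin{lemma}\label{lem:mt}
Let $P$ be a random partition of the vertices into finite sets, and let $g$ be a random nonnegative function on the vertices. Suppose that their joint distribution is translation invariant, and let $P(u)$ denote the part containing $u$. Then
\[
\E[g(o)]=\E\Big[\frac1{|P(o)|}\sum_{u\in P(o)}g(u)\Big].
\]
\end{lemma}

\begin{proof}
Let $F(u,w)=g(u)/|P(u)|$ if $w\in P(u)$, and $F(u,w)=0$ otherwise. Invariance gives $\E[F(o,w)]=\E[F(w^{-1},o)]$. Sum over all $w$.
\end{proof}

Fix an item $e$. Let $C$ be the cluster of $o$, let $|C|$ be its number of vertices, and let $a_i$ be its number of edges of color $i$. Apply Lemma~\ref{lem:mt} to the clusters, with $g(u)$ indicating that the edge of color $i$ at $u$ is active. This gives
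\begin{equation}\label{eq:edges}
\E\big[a_i/|C|\big]=x_i/2.
\end{equation}
Next apply it to the $J$-clusters, with $g(u)$ the degree of $u$ in its $J$-cluster. As these are trees, we get $x_J=\E[2(S_J-1)/S_J]$, that is,
\begin{equation}\label{eq:inv}
\E[1/S_J]=1-x_J/2.
\end{equation}

For nonempty $K\subseteq N$ define
\[
w_K=\E\Big[\frac{\mathbf 1\{K(C)=K\}}{|C|}\Big].
\]
These numbers depend only on $k_1,\ldots,k_n$. The number of vertices of $C$ that point to an edge of color $i$ is $a_i+1$ if the root edge has color $i$, and $a_i$ otherwise. By Lemma~\ref{lem:mt} and~\eqref{eq:edges},
\begin{equation}\label{eq:win}
\Pr[e\in A_i]=\frac{x_i}2+\sum_{K\ni i}w_K\,\lambda_K(i).
\end{equation}
Thus $w_K$ is a surplus that may be divided freely among the agents in $K$. We now compute the total surplus available to a set of agents.

\begin{lemma}\label{lem:supply}
For nonempty $I\subseteq N$ and $J=N\setminus I$, let
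\[
H(I)=\E\Big[\frac{1-q_I^{S_J}}{S_J}\Big].
\]
Then $\sum_{K:\,K\cap I\ne\emptyset}w_K=H(I)-x_I/2$.
\end{lemma}

\begin{proof}
Call a $J$-cluster \emph{touched} if it is incident to an active edge with color in $I$. Let $g(u)$ be the reciprocal of the size of the $J$-cluster of $u$ if that cluster is touched, and zero otherwise.

Condition on the labels of all edges with colors in $J$. The $J$-cluster of $o$ is incident to exactly $S_J$ edges of each color in $I$, because in a tree no such edge joins two of its vertices. These edges are active independently. So the cluster is touched with probability $1-q_I^{S_J}$, and $\E[g(o)]=H(I)$.

Let $a=\sum_{i\in I}a_i$. If $a=0$, then $g$ vanishes on $C$. If $a\ge1$, then deleting the edges with colors in $I$ splits $C$ into $a+1$ touched $J$-clusters. In both cases $\sum_{u\in C}g(u)=a+\mathbf 1\{a\ge1\}$. Now apply Lemma~\ref{lem:mt} and~\eqref{eq:edges}.
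\end{proof}

The next lemma says that every set of agents has enough surplus. Its proof is a case analysis, given in Appendix~\ref{app:ineq}.

\begin{lemma}\label{lem:hall}
For every nonempty $I\subseteq N$ we have $H(I)\ge x_I/\gamma$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Give agent $i$ the demand $d_i=(\frac1\gamma-\frac12)x_i$. By Lemmas~\ref{lem:supply} and~\ref{lem:hall}, every $I\subseteq N$ satisfies
\[
\sum_{K:\,K\cap I\ne\emptyset}w_K\ \ge\ \sum_{i\in I}d_i.
\]
This is the fractional Hall condition. By the max-flow min-cut theorem there are numbers $f_{K,i}\ge0$, for $i\in K$, with $\sum_{i\in K}f_{K,i}\le w_K$ and $\sum_{K\ni i}f_{K,i}=d_i$. Choose distributions $\lambda_K$ with $w_K\lambda_K(i)\ge f_{K,i}$. By~\eqref{eq:win}, we have $\Pr[e\in A_i]\ge x_i/\gamma$ for every item $e$ and agent $i$.

The recipient of $e$ depends only on which edges are active for $e$, and on the root edges chosen for $e$. The labels of all edges other than $\{o,\sigma_i\}$ are independent of $B_i$. Hence for every bundle $B$ in the partition of agent $i$ and every $e\in B$,
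\[
\Pr[e\in A_i\mid B_i=B]=\Pr[e\in A_i\mid e\in B_i]\ge1/\gamma.
\]
If $v_i$ is XOS, take a nonnegative additive valuation $\alpha\le v_i$ with $\alpha(B)=v_i(B)$. Then
\[
\E[v_i(A_i)\mid B_i=B]\ge\E[\alpha(A_i)\mid B_i=B]\ge v_i(B)/\gamma.
\]
Let every agent report a partition attaining $\hMES$. Averaging over $B$ proves the second part of the theorem. The first part holds for the same lottery, since Proposition~\ref{prop:sub} applies to every $\lambda$. \hfill$\blacksquare$

\subsection{Practical Considerations}

To run the lottery it suffices to explore the clusters of $o$, drawing labels when they are needed. By Lemma~\ref{lem:finite}, at most $mn/(1-\theta_N)$ labels are drawn in expectation. This may be large when $\theta_N$ is close to one.

For the subadditive guarantee, this dependence can be removed at a small loss. Take each $\lambda_K$ to be uniform, and replace each label independently by $\emptyset$ with probability $\varepsilon$. This replaces $x_i$ by $(1-\varepsilon)x_i$, and so multiplies $\theta_i=x_i/(1+x_i)$ by at most $1-\varepsilon/2$. The proofs of Lemma~\ref{lem:finite} and of the first claim of Proposition~\ref{prop:sub} are unchanged. Thus, given optimal partitions, a ratio of $(1-\varepsilon)/2$ is achieved by drawing at most $2mn/\varepsilon$ labels in expectation. We make no claim that optimal partitions can be computed efficiently.

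\section{Impossibility Results}

\subsection{Classes Containing the Additive Valuations}

We first check that the additive example of~\cite{BF24} can be based on shares that remain feasible in larger classes.

\begin{proposition}\label{prop:add}
For every $\rho>1/\gamma$ there is an additive instance in which no lottery gives each agent a $\rho$ fraction of every nice ex-ante share that is feasible for all monotone valuations.
\end{proposition}

\begin{proof}
Let $t_k(v,b)=v(\items)/k$ if $b>\frac1{k+1}$, and $t_k(v,b)=0$ otherwise. At most $k$ agents have entitlement above $\frac1{k+1}$. Giving each of them all items with probability $1/k$ shows that $t_k$ is feasible. It is name-independent. It is also self-maximizing: the same lottery (or the empty bundle, when $b\le\frac1{k+1}$) is acceptable under every report, and its true expected value is $t_k(v,b)$.

By Lemma~\ref{lem:syl} there are entitlements with $\rho\sum_i\hat b_i>1$. Give all agents the same nonzero additive valuation $v$. Their expected values sum to $v(\items)$, which is less than $\sum_i\rho\,t_{k_i}(v,b_i)$.
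\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}

Let $r_i=n(n+1)^{i-1}$ for $i\in N$, and let $L=r_n$. Note that
\begin{equation}\label{eq:r}
n\sum_{l<i}r_l=r_i-n.
\end{equation}
The items form disjoint blocks $W_1,\ldots,W_n$. Block $W_i$ consists of $L$ disjoint \emph{rows} of $r_i$ items each. Let $\mathcal F_i$ be the family of bundles that
\begin{itemize}
\item contain a whole row of $W_l$ for every $l<i$, and
\item contain an item from every row of $W_i$.
\end{itemize}
If $i<j$, every member of $\mathcal F_i$ meets every member of $\mathcal F_j$ inside $W_i$. In contrast, copies of a single family can always be served together.

\begin{lemma}\label{lem:pack}
For every $i$ and all permutations $\pi_1,\ldots,\pi_n$ of the items, there are $T_1,\ldots,T_n\in\mathcal F_i$ such that $\pi_1(T_1),\ldots,\pi_n(T_n)$ are pairwise disjoint.
\end{lemma}

\begin{proof}
Go over all pairs $(t,l)$ with $t\in N$ and $l<i$. For each pair, choose a row of $W_l$ whose image under $\pi_t$ is entirely unused, and mark that image as used. By~\eqref{eq:r}, at most $r_i-n<L$ items are ever used. The $L$ candidate images are disjoint, so a choice is always available.

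Now consider the $nL$ sets $\pi_t(R)$, where $t\in N$ and $R$ is a row of $W_i$. Each contains at least $n$ unused items, and each item belongs to at most $n$ of these sets. By Hall's theorem the sets have distinct unused representatives. Let $\pi_t(T_t)$ consist of the images and the representatives chosen for index $t$.
\end{proof}

Define
\[
s_i(v,b)=
\begin{cases}
\displaystyle\max_\pi\ \min_{T\in\mathcal F_i}v(\pi(T))&\text{if } b>\frac1{n+1},\\[4pt]
0&\text{otherwise,}
\end{cases}
\]
where $\pi$ ranges over permutations of the items. This share is name-independent and non-decreasing in $b$. In any instance at most $n$ agents have entitlement above $\frac1{n+1}$. Applying Lemma~\ref{lem:pack} to their maximizing permutations shows that $s_i$ is feasible ex-post for all monotone valuations.

To see that $s_i$ is self-maximizing, let $b>\frac1{n+1}$, and let $\pi'$ be a maximizing permutation for a report $v'$. All bundles $\pi'(T)$ with $T\in\mathcal F_i$ are acceptable for $v'$. The worst of them under the true valuation $v$ is worth at most $s_i(v,b)$. Everything acceptable for $v$ is worth at least $s_i(v,b)$. This argument applies both to bundles and to lotteries. When $b\le\frac1{n+1}$, the empty bundle is acceptable under every report. Hence $s_i$ is nice.

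For the first part of the theorem, let $v_i(T)=2$ if $T\in\mathcal F_i$, let $v_i(T)=1$ for every other nonempty $T$, and let $v_i(\emptyset)=0$. These valuations are monotone and subadditive, and $s_i(v_i,\frac1n)=2$. In any allocation at most one agent gets value $2$. So in any lottery the expected values sum to at most $n+1$, and some agent gets at most a fraction $\frac{n+1}{2n}$ of her share.

For the second part, let $v_i$ be the indicator of $\mathcal F_i$. Then $s_i(v_i,\frac1n)=1$, and in any allocation at most one agent gets positive value. Hence the expected values sum to at most $1$. \hfill$\blacksquare$

\appendix

\section{Proof of Lemma~\ref{lem:hall}}\label{app:ineq}

We use the bounds $1.691<\gamma<1.692$, which imply $0.591<1/\gamma<0.592$.

\subsection{Elementary Estimates}

For $0<x<1$ and $\theta=x/(1+x)$, the power series of the logarithm gives
\[
\frac{-\ln(1-x)}{\theta}=1+\sum_{j\ge1}\Big(\frac1j+\frac1{j+1}\Big)x^j\ \ge\ 1+\frac32x+\frac56x^2\ \ge\ 0.925+2x.
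\]
The last step is $\frac56(x-0.3)^2\ge0$. Since $\theta x=x-\theta$, we obtain $-\ln(1-x)\ge2x-1.075\,\theta$. Also $-\ln(1-x)\ge x$. The series is increasing in $x$ and equals $3\ln2$ at $x=\frac12$. Hence every set $U$ of agents, all with $k_i\ge2$, satisfies
\begin{equation}\label{eq:log}
\max\{x_U,\ 2x_U-1.075\,\theta_U\}\ \le\ -\ln q_U\ \le\ (3\ln2)\,\theta_U.
\end{equation}

\begin{claim}\label{cl:num}
For $t\in\{0,1,2\}$ let $c_t=1.075(1-t/3)$, and let $(Y_0,Y_1,Y_2)=(\frac43,\frac89,0.424)$. For $0\le y\le Y_t$,
\[
1-2^{-t}e^{-\max\{y,\,2y-c_t\}}\ \ge\ 0.592\,(t/2+y).
\]
\end{claim}

\begin{proof}
The left side is concave on each of $[0,c_t]$ and $[c_t,Y_t]$, so it suffices to check the endpoints. The case $y=0$ is immediate. At the other endpoints we have the following values, with the left side rounded down and the right side rounded up.
\[
\begin{array}{c|cc|cc}
 &\multicolumn{2}{c|}{y=c_t}&\multicolumn{2}{c}{y=Y_t}\\
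t&\text{left}&\text{right}&\text{left}&\text{right}\\ \hline
0&0.658&0.637&0.796&0.790\\
1&0.755&0.721&0.826&0.823\\
2&0.825&0.805&0.846&0.844
\end{array}
\]
\end{proof}

\subsection{The Set of All Agents}

\begin{claim}\label{cl:base}
$1-q_N\ge x_N/\gamma$.
\end{claim}

\begin{proof}
If some $k_i=1$, then $q_N=0$ and~\eqref{eq:basic} gives the claim. Otherwise, let $t$ be the number of agents with $k_i=2$, and let $U$ be the set of agents with $k_i\ge3$. By~\eqref{eq:basic}, we have $t\le2$ and $\theta_U<1-t/3$.

We check that $x_U\le Y_t$. For $t\le1$ this follows from $x_U\le\frac43\theta_U$. Let $t=2$. If no agent has $k_i=3$, then $x_U\le\frac54\cdot\frac13<Y_2$. If some agent has $k_i=3$, then the values $\theta_j$ of the other agents in $U$ sum to less than $\frac1{12}$. These agents have $k_j\ge12$, and so $x_U\le\frac13+\frac{13}{12}\cdot\frac1{12}<Y_2$.

Since $q_N=2^{-t}q_U$ and $x_N=t/2+x_U$, the claim follows from~\eqref{eq:log} and Claim~\ref{cl:num} with $y=x_U$.
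\end{proof}

\subsection{Arbitrary Sets of Agents}

Fix a nonempty $I$. Write $J=N\setminus I$, $S=S_J$ and $h(z)=(1-q_I^z)/z$, so that $H(I)=\E[h(S)]$. By the definition of $S$, by~\eqref{eq:inv}, and by Lemma~\ref{lem:finite} with $1-\theta_J>\theta_I$,
\[
\Pr[S=1]=q_J,\qquad \E[1/S]=1-x_J/2,\qquad \E[S]\le1/\theta_I.
\]
When $q_I>0$, we have $h(z)=\int_0^{-\ln q_I}e^{-zu}\,du$, so $h$ is convex and decreasing.

\paragraph{Case 1: $q_I^2\le0.182$.}
Separate the event $S=1$ from the event $S\ge2$, and use $1-q_J\le x_J$ and Claim~\ref{cl:base}:
\[
H(I)\ \ge\ 1-\frac{x_J}2-q_Iq_J-\frac{q_I^2}2(1-q_J)
\ \ge\ 1-q_N-0.591\,x_J\ \ge\ \frac{x_N-x_J}\gamma=\frac{x_I}\gamma.
\]

\paragraph{Case 2: $k_i\ge3$ for all $i\in I$.}
Let $y=x_I/\theta_I\le\frac43$. By~\eqref{eq:log}, $(-\ln q_I)/\theta_I\ge\max\{y,2y-c_0\}$. Jensen's inequality and Claim~\ref{cl:num} with $t=0$ give
\[
H(I)\ge h(1/\theta_I)=\theta_I\big(1-q_I^{1/\theta_I}\big)\ge0.592\,x_I.
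\]

\paragraph{Case 3: neither of the above.}
Then $q_I>0.4265$. So $I$ contains no agent with $k_i=1$, and exactly one with $k_i=2$. The product of $1-x_i$ over the other agents in $I$ exceeds $0.853$. Thus these agents have $k_i\ge7$, and $y=x_I-\frac12$ satisfies $0\le y<-\ln0.853<0.16$. Moreover,
\[
q_I\le\tfrac12e^{-y},\qquad \tfrac13+\tfrac78y\le\theta_I\le\tfrac13+y.
\]
It suffices to show that $H(I)\ge0.592\,x_I=0.296+0.592y$.

Suppose first that some $j\in J$ has $k_j=1$. Then $S\ge2$ always. By~\eqref{eq:basic}, $\E[1/S]\ge1-(\gamma-x_I)/2\ge0.404+y/2$. Since $e^{-2y}\le1-1.6y$ for $0\le y\le0.16$,
\[
H(I)\ge(1-q_I^2)\,\E[1/S]\ge(0.75+0.4y)(0.404+0.5y).
\]
The last expression exceeds $0.296+0.592y$ by $0.007-0.0554y+0.2y^2$. This quadratic has a negative discriminant, and so is positive.

Suppose now that $k_j\ge2$ for all $j\in J$. As $\theta_J<\frac23$, inequality~\eqref{eq:log} gives $q_J\ge\frac14$. So the distribution of $S$ is a mixture of the constant $1$, with weight $\frac14$, and a distribution on the positive integers with mean at most
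\[
z=\frac43\Big(\frac1{\theta_I}-\frac14\Big)=\frac{4-\theta_I}{3\theta_I}.
\]
By Jensen's inequality, $H(I)\ge\frac14h(1)+\frac34h(z)$. Since $\frac13\le\theta_I<0.494$, we have $1/z\ge\frac9{11}\theta_I$ and
\[
-z\ln q_I\ \ge\ \frac{4-\theta_I}3\cdot\frac{\ln2+y}{\frac13+y}\ \ge\ 1.168\cdot1.72\ >\ 2.
\]
Consequently,
\begin{align*}
\tfrac34h(z)&\ge\tfrac34(1-e^{-2})\cdot\tfrac9{11}\theta_I\ge0.53\,\theta_I\ge0.176+0.463y,\\
\tfrac14h(1)&\ge\tfrac14-\tfrac18e^{-y}\ge0.125+0.11y.
\end{align*}
Their sum is at least $0.301+0.573y$, which exceeds $0.296+0.592y$ for $y\le0.16$. \hfill$\blacksquare$

\end{document}
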